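# Minimax gradient estimation for noisy functions with unknown sparse interactions, using nearly saturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the gradient of a function of $n$ variables from $N$ evaluations with independent noise of variance $\sigma^2$. The partial derivatives of order $k+1$ are bounded by $D$, and each variable interacts with fewer than $d$ others. These numbers are known, but the interacting pairs are not, and derivatives of lower order may be arbitrarily large. Put
$$R=nD^{2/(k+1)}(d\sigma^2/N)^{k/(k+1)}.$$
For Gaussian noise no scheme has a worst-case squared error of smaller order than $R$, even if it is sequential and is told the interactions. A linear scheme attains this order in mean square when $N\ge 2\lceil k/2\rceil n$. Our main result is that, for every fixed $k$ and $\eta>0$, the order $R$ is attained with any prescribed probability below one as soon as $N\ge(1+\eta)n$, provided that $d/n$ is below a constant depending on $k$, $\eta$ and that probability. The scheme consists of a random design and one linear program. For nonadaptive schemes and $k\ge2$ we show that a restriction on $d/n$ is necessary. We also show that, for large $d$, such a scheme needs nearly $kn$ evaluations if its design is deterministic or its worst-case mean squared error is finite.

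**Key words:** Design of Experiments, gradient estimation, minimax error, noisy functions, sparse Hessian

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a function that can be reached only through noisy evaluations. An evaluation at $x$ returns
$$g(x)=f(x)+\varepsilon. \tag{1}$$
The errors of different evaluations, including replicates, are i.i.d. with mean zero and variance $\sigma^2>0$. With at most $N$ evaluations we want to estimate the gradient at a given point, which we take as the origin. We write $\beta=\nabla f(0)$ and judge an estimate $\hat\beta$ by its squared Euclidean error $\|\hat\beta-\beta\|^2$. A scheme is *nonadaptive* if it chooses all points, possibly at random, before it sees any outcome. A *sequential* scheme may use earlier outcomes.

Brekelmans, Driessen, Hamers and den Hertog [7] compared finite differences with Design of Experiments (DoE) schemes for this problem. They recommend DoE schemes, but their bounds show a trade-off. Plackett-Burman designs need only about $n$ evaluations, but are accurate only to first order. Factorial designs that contain the mirror image of each run are accurate to second order, but their error bounds equal those of replicated central differences. This leaves two questions. How much can be gained by varying many variables at once? And must a higher order of accuracy be paid for with more evaluations?

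We answer both questions for functions in which each variable interacts with a limited number of others, without assuming that we know which ones. Two variables $i\ne j$ *interact* if $\partial_i\partial_jf$ is not identically zero. Let $V_i$ consist of $i$ and the variables that interact with $i$. For integers $k\ge1$ and $1\le d\le n$, and for $D>0$, let $\mathcal F$ be the class of all $f\in C^{k+1}(\mathbb R^n)$ such that

- every partial derivative of order $k+1$ is at most $D$ in absolute value;
- $|V_i|\le d$ for every $i$.

Thus $d=1$ gives the separable functions, and $d=n$ allows all interactions. No bound is imposed on the derivatives of order at most $k$, and the gradient need not be sparse. A scheme may depend on $n,N,k,d,D$ and $\sigma$, but not on the sets $V_i$.

For a step size $h>0$ our error bounds are multiples of
$$\mathcal E(h)=nD^2h^{2k}+\frac{nd\sigma^2}{Nh^2}, \tag{2}$$
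the sum of a deterministic and a stochastic term. The two terms are equal at the step size $h_*$ below, where $\mathcal E(h_*)=2R$:
$$h_*=\Big(\frac{d\sigma^2}{ND^2}\Big)^{\frac1{2k+2}},\qquad R=nD^{\frac2{k+1}}\Big(\frac{d\sigma^2}{N}\Big)^{\frac k{k+1}}. \tag{3}$$

We show that $R$ is the minimax order of the error for Gaussian noise and $N\ge2\lceil k/2\rceil n$ (Theorems 1 and 3). Schemes that vary one variable at a time lose a factor $(n/d)^{k/(k+1)}$. The main result is Theorem 2. If $d/n$ is small enough, the order $R$ is attained with probability $1-\alpha$ for every $N\ge(1+\eta)n$, with constants that depend only on $k$, $\eta$ and $\alpha$. So the optimal accuracy for any fixed $k$ is available at almost the cost of forward differencing. Theorem 4 gives the corresponding limits on the number of evaluations of nonadaptive schemes.

Higher order differences for noisy functions go back to Fabian [10], and simultaneous perturbation to Spall [18]; see [5] for a comparison of estimators. Lower bounds for gradient estimation are given in [3] and [15]. Lam, Li and Zhang [15] show that central differences are minimax up to a factor polynomial in $n$. They also show that simultaneous perturbation has infinite worst-case risk when the gradient is unbounded. Differences along random orthogonal directions are studied in [12] and [16], and along spherical designs in [11]. The higher order schemes in [11] and [16] use a number of evaluations per direction that is proportional to the order.

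Two papers are closest to ours. Akhavan and Tsybakov [2] treat the optimization of separable functions and obtain the rate $nN^{-k/(k+1)}$, which corresponds to $d=1$ in (3). The variance bound for their gradient estimator depends on the size of the first and second derivatives. Bandeira, Scheinberg and Vicente [4] treat Hessians with $O(n)$ nonzeros in unknown positions. By $\ell_1$-minimization they recover an accurate quadratic model, and hence a second order gradient, from $O(n\log^4n)$ exact evaluations. Our scheme does not try to recover the interactions, which may be far more numerous than the evaluations. It confines their effect to a small fraction of the estimated partial derivatives and then corrects these.

Several ingredients are borrowed. Grouping variables to exploit a known sparsity pattern is due to Curtis, Powell and Reid [9]. The aliasing structure of regular fractions is classical [6]. Correcting sparse errors by linear programming is due to Candès and Tao [8], and we use the stable version of Wojtaszczyk [22]. Sparse recovery has also been applied to functions whose gradient is itself sparse [20].

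Section 2 treats differences along random directions. Section 3 constructs the DoE scheme and proves the main result. Section 4 contains the lower bounds. The schemes are compared in Section 5, and Section 6 concludes. Throughout, $C_k$ denotes a constant that depends only on $k$ and may change from line to line.

## 2 Gradient estimation using random directions

### 2.1 The deterministic error in a Gaussian direction

Let $r$ be $f$ minus its Taylor polynomial of degree $k$ at the origin, and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Taylor's formula bounds $r(\sqrt t\,Z)$ by a quantity of order $nd^kDt^{(k+1)/2}$. The next lemma shows that for the standard deviation the factor $nd^k$ can be replaced by its square root. Its first step, iterating the Poincaré inequality, is standard; see [1].

**Lemma 1** *For $f\in\mathcal F$ and $t>0$ we have*
$$\operatorname{Var}\,r(\sqrt t\,Z)\le(k+1)\,nd^kD^2\,t^{k+1}.$$

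**Proof.** Put $B^2=nd^kD^2$. Let $\Delta$ be the Laplacian and $\nabla^j$ the array of all partial derivatives of order $j$. The norm of an array is the square root of the sum of its squared entries. All derivatives of $r$ up to order $k+1$ grow at most polynomially. Those of order at most $k$ vanish at the origin, and those of order $k+1$ equal the derivatives of $f$.

The Gaussian Poincaré inequality states that $\operatorname{Var}F(\sqrt tZ)\le tE\|\nabla F(\sqrt tZ)\|^2$. Applying it to $r$, and then to the entries of $\nabla r,\dots,\nabla^kr$, gives
$$\operatorname{Var}\,r(\sqrt tZ)\le\sum_{j=1}^kt^j\big\|E\nabla^jr(\sqrt tZ)\big\|^2+t^{k+1}E\big\|\nabla^{k+1}f(\sqrt tZ)\big\|^2. \tag{4}$$

The function $\partial_if$ depends only on the variables in $V_i$. Hence, if $j\ge1$ and $j+2l=k+1$, the array $\nabla^j\Delta^lf$ has at most $nd^{j-1}$ nonzero entries, each at most $d^lD$ in absolute value. So
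$$\|\nabla^j\Delta^lf(x)\|\le B\qquad(j\ge1,\ j+2l=k+1). \tag{5}$$
In particular, the last term of (4) is at most $B^2t^{k+1}$.

Define $\mu_{j,l}(t)=\|E\nabla^j\Delta^lr(\sqrt tZ)\|$. We claim that
$$\mu_{j,l}(t)\le B\,t^{(k+1-j-2l)/2}\qquad(j\ge1,\ l\ge0,\ j+2l\le k+1). \tag{6}$$
Substituting the case $l=0$ into (4) proves the lemma. We prove (6) by downward induction on $j+2l$. We use the heat equation in the form
$$EF(x+\sqrt tZ)-F(x)=\frac12\int_0^tE\,\Delta F(x+\sqrt sZ)\,ds, \tag{7}$$
which holds for $F\in C^2$ with polynomially growing derivatives.

*Case $j+2l=k+1$.* This follows from (5).

*Case $j+2l=k$.* Let $F$ be an entry of $\nabla^{j-1}\Delta^lr$. Then $F\in C^2$, $\nabla F(0)=0$, and $\Delta F$ is bounded. Differentiating the Gaussian density shows that the integrand in (7) has gradient $s^{-1/2}E[Z\,\Delta F(x+\sqrt sZ)]$ with respect to $x$. This is $O(s^{-1/2})$ uniformly in $x$. We may therefore differentiate (7) at $x=0$, and get
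$$E\nabla F(\sqrt tZ)=\int_0^t\frac{E[Z\,\Delta F(\sqrt sZ)]}{2\sqrt s}\,ds.$$
The required bound $\mu_{j,l}(t)\le B\sqrt t$ follows once we show that
$$\sum_F\big\|E[Z\,\Delta F(\sqrt sZ)]\big\|^2\le B^2. \tag{8}$$
By Bessel's inequality, $\|E[ZW]\|^2\le EW^2$ for any random variable $W$. For $j\ge2$ this gives (8), by (5) applied to $\nabla^{j-1}\Delta^{l+1}f$.

For $j=1$ there is only one $F$, and $\Delta F=\sum_iW_i$ with $W_i=\partial_i^2\Delta^lf$. The function $W_i$ is bounded by $d^lD$ and depends only on the variables in $V_i$. So the vector $E[ZW_i(\sqrt sZ)]$ is supported on $V_i$ and has norm at most $d^lD$. Each coordinate lies in at most $d$ of the sets $V_i$. By Cauchy-Schwarz, the left side of (8) is at most $d\cdot nd^{2l}D^2=B^2$.

*Case $j+2l\le k-1$.* The entries of $\nabla^j\Delta^lr$ are $C^2$ and vanish at the origin. Hence (7) gives $\mu_{j,l}(t)\le\frac12\int_0^t\mu_{j,l+1}(s)\,ds$, and (6) follows from the induction hypothesis. ■

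### 2.2 Rotated central differencing

Let $\kappa=2\lceil k/2\rceil$. The usual central difference formula with $\kappa$ points has weights $w_1,\dots,w_{\kappa/2}$ such that $\sum_jw_j(p(j)-p(-j))=p'(0)$ for every polynomial $p$ of degree at most $\kappa$. Let $\bar g(x)$ be the mean of $K$ evaluations at $x$. For a direction $z\in\mathbb R^n$ we estimate $z^T\beta$ by
$$y(z)=\frac1\tau\sum_{j=1}^{\kappa/2}w_j\big(\bar g(j\tau z)-\bar g(-j\tau z)\big),\qquad\tau=\frac h{\sqrt d}. \tag{9}$$
This takes $\kappa K$ evaluations.

**Lemma 2** *If $f\in\mathcal F$ and $K\ge N/(2\kappa n)$, then $E\big(y(Z)-Z^T\beta\big)^2\le C_k\,\mathcal E(h)$.*

**Proof.** Formula (9) is exact for the Taylor polynomial, so the deterministic error is
$$\frac1\tau\sum_jw_j\big(r(j\tau Z)-r(-j\tau Z)\big).$$
Since $Z$ and $-Z$ have the same distribution, the $j$-th difference has second moment at most $4\operatorname{Var}r(j\tau Z)$. By Lemma 1, the deterministic error has second moment at most $C_knd^kD^2\tau^{2k}=C_knD^2h^{2k}$. Given $Z$, the stochastic error has mean zero and variance
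$$\frac{2\sigma^2}{K\tau^2}\sum_jw_j^2\le C_k\frac{nd\sigma^2}{Nh^2}.\qquad\blacksquare$$

Let $u_1,\dots,u_n$ be a uniformly random orthonormal basis. Independently, draw $\rho$ from the distribution of $\|Z\|$ conditioned on $\|Z\|^2\ge n/4$. With $K=\lfloor N/(\kappa n)\rfloor$, the *rotated central difference* estimator is
$$\hat\beta^{ROT}=\frac1\rho\sum_{i=1}^ny(\rho u_i)\,u_i.$$
Apart from the random radius, this is the type of estimator used in [12] and [16]. The point of the following theorem is its bound on $\mathcal F$.

**Theorem 1** *Let $1\le d\le n$ and $N\ge\kappa n$. For all $f\in\mathcal F$ and $h>0$ we have*
$$E\|\hat\beta^{ROT}-\beta\|^2\le C_k\,\mathcal E(h).$$

**Proof.** By orthonormality and $\rho^2\ge n/4$,
$$\|\hat\beta^{ROT}-\beta\|^2\le\frac4n\sum_{i=1}^n\big(y(\rho u_i)-\rho u_i^T\beta\big)^2.$$
Each $\rho u_i$ is distributed as $Z$ conditioned on $\|Z\|^2\ge n/4$. By the Paley-Zygmund inequality this event has probability at least $\frac9{16}\cdot\frac{n^2}{n^2+2n}\ge\frac3{16}$. Hence the expectation of each term of the sum is at most $16/3$ times the bound of Lemma 2. ■

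## 3 Gradient estimation using nearly saturated designs

Theorem 1 spends $\kappa$ points on each direction, and we now remove this factor. We first construct a design with little more than one run per variable that has order $k$ for separable functions. We then show that an interaction spoils only a few of its estimates. Finally we correct the spoiled estimates with a small number of measurements of the form (9).

### 3.1 A difference formula with equal weights

Put $m=\kappa-1$. For a sign vector $s\in\{-1,1\}^m$ define the level
$$\varphi(s)=\gamma\,s_1\prod_{j=3,5,\dots,m}\Big(1+\frac{s_{j-1}-s_j}2\Big)^{1/j},\qquad\gamma=\prod_{j=3,5,\dots,m}\frac4{2-2^{1/j}}.$$
For $k\le2$ the products are empty, and $\varphi(s)=s_1$. Let $e_i$ be the $i$-th unit vector, and put
$$\delta_i=\frac1{2^mh}\sum_{s\in\{-1,1\}^m}s_1\cdots s_m\,f\big(h\varphi(s)e_i\big). \tag{10}$$

**Lemma 3** *For $f\in\mathcal F$ we have $|\delta_i-\beta_i|\le C_kDh^k$.*

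**Proof.** By Taylor's formula it suffices to show that $2^{-m}\sum_ss_1\cdots s_m\varphi(s)^p$ equals $1$ for $p=1$ and equals $0$ for the other $p\in\{0,\dots,k\}$. For even $p$ the sum over $s_1$ vanishes. For odd $p$ the expression factorizes as
$$\gamma^p\prod_{j=3,5,\dots,m}\frac{2-2^{p/j}}4.$$
This is $1$ for $p=1$. For odd $p$ with $3\le p\le k$, the factor with $j=p$ is zero. ■

### 3.2 Product designs

Let $q=2^\nu\ge2$, and let $A=\{0,1\}^\nu$ with addition modulo 2. The runs of the design are indexed by $a=(a_1,\dots,a_m)\in A^m$. For $b=(b_1,\dots,b_m)\in A^m$ put
$$\chi_b(a)=\prod_{l=1}^m(-1)^{a_l\cdot b_l}.$$
These $q^m$ functions are the columns of a Hadamard matrix, and a product of columns is again a column. We call $b$ a *label* if none of $b_1,\dots,b_m$ is zero. There are $L=(q-1)^m$ labels.

Consider a block $J$ of at most $L$ variables, and give them distinct labels $b(i)$, $i\in J$. In run $a$ the variables outside $J$ are zero, and
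$$x_i(a)=h\,\varphi\big((-1)^{a_1\cdot b_1(i)},\dots,(-1)^{a_m\cdot b_m(i)}\big),\qquad i\in J. \tag{11}$$
We estimate $\beta_i$ by the contrast
$$\tilde\beta_i=\frac1{q^mh}\sum_{a\in A^m}\chi_{b(i)}(a)\,\bar g(x(a)). \tag{12}$$
Its variance is $\sigma^2/(Kq^mh^2)$. For $m=1$ this is the saturated two-level design with $q$ runs. For larger $m$ the layout, with $(q-1)^m$ items served by $q^m$ runs, resembles the subcube batch codes of [14]. An example is given in the Appendix.

A *clique* is a set of at least two variables in which every pair interacts.

**Lemma 4** *We have $E\tilde\beta_i=\delta_i$ for all $i\in J$ with at most $\sum_S2^{m|S|}$ exceptions, where $S$ runs over the cliques contained in $J$.*

**Proof.** For $U\subseteq J$, let $x_U$ be $x$ with the coordinates outside $U$ set to zero. By inclusion-exclusion, for $x$ supported on $J$,
$$f(x)=\sum_{S\subseteq J}f_S(x),\qquad f_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x_U).$$
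If $S$ contains two variables $i,j$ that do not interact, then $f_S$ is a signed sum of mixed second differences in $x_i$ and $x_j$, and hence is zero. So only the empty set, the singletons and the cliques remain.

By (12), $hE\tilde\beta_i$ is the coefficient of $\chi_{b(i)}$ in the orthogonal expansion of $a\mapsto f(x(a))$. By (11), $f_S(x(a))$ is a function of the $m|S|$ signs $(-1)^{a_l\cdot b_l(j)}$ with $j\in S$ and $1\le l\le m$. It is therefore a linear combination of the products of these signs, and each product is a column of the Hadamard matrix. Thus a clique $S$ contributes to at most $2^{m|S|}$ coefficients.

The constant $f_\emptyset$ contributes only to $\chi_0$, and $0$ is not a label. For $S=\{i\}$ the products are the columns $\chi_b$ with $b_l\in\{0,b_l(i)\}$ for all $l$. The only label among these $b$ is $b(i)$. For uniformly distributed $a$, the $m$ signs of variable $i$ are independent and uniform. Hence the coefficient of $\chi_{b(i)}$ in $f_{\{i\}}(x(a))$ is $h\delta_i$. It follows that $E\tilde\beta_i=\delta_i$ unless a clique contributes to $\chi_{b(i)}$. ■

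For a separable function there are no exceptions. Each variable then gets exactly the bias and the variance that formula (10) would give if all $Kq^m$ evaluations were spent on that variable alone.

### 3.3 Correcting the aliased estimates

For general $f\in\mathcal F$, the exceptional estimates in Lemma 4 can be wrong by any amount, and we do not know which ones they are. To correct them we use the following result of Wojtaszczyk [22], in the form of [13, Theorem 11.9].

**Sparse recovery theorem** *There are absolute constants $c_1,c_2,c_3,C_0>0$ with the following property. Let $n\ge c_2M$, and let $\Phi$ be an $M\times n$ matrix with independent Gaussian entries of mean $0$ and variance $1/M$. With probability at least $1-3e^{-c_1M}$, the following holds for all $\zeta\in\mathbb R^M$ and all $v\in\mathbb R^n$ with at most $c_3M/\ln(en/M)$ nonzero entries: if $v'$ minimizes $\|v'\|_1$ subject to $\Phi v'=\Phi v+\zeta$, then $\|v'-v\|\le C_0\|\zeta\|$.*

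Our scheme has parameters $\eta,\theta\in(0,1)$ and uses $K=\lfloor N/((1+\eta)n)\rfloor$ replicates.

1. Let $q$ be the largest power of two with $q^m\le\theta n/d$. Put the variables in uniformly random order, and cut the list into blocks of $L=(q-1)^m$ variables. The last block may be smaller. Apply (11) and (12) to each block. This gives $\tilde\beta\in\mathbb R^n$.
2. Independently, draw $M=\lfloor\eta n/(2\kappa)\rfloor$ standard Gaussian vectors $z_1,\dots,z_M$, and compute $y(z_1),\dots,y(z_M)$ by (9).
3. Let $\hat\beta^{DoE}$ solve the linear program
$$\min_{u\in\mathbb R^n}\ \|u-\tilde\beta\|_1\quad\text{subject to}\quad z_j^Tu=y(z_j),\quad j=1,\dots,M. \tag{13}$$

The scheme is nonadaptive and does not use the sets $V_i$.

**Theorem 2** *Let $k\ge1$, $\eta>0$ and $0<\alpha<1$. There are constants $c,C>0$, depending only on $k,\eta,\alpha$, such that the following holds whenever $1\le d\le cn$ and $N\ge(1+\eta)n$. The scheme above, with parameters depending only on $k,\eta,\alpha$, uses at most $N$ evaluations, and for all $f\in\mathcal F$ and $h>0$,*
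$$P\big(\|\hat\beta^{DoE}-\beta\|^2\le C\,\mathcal E(h)\big)\ge1-\alpha.$$
*For $h=h_*$ the error bound is $2CR$.*

**Proof.** *Choice of the constants.* Decreasing $\eta$ only strengthens the statement, so we may assume that $\eta<1$ and $\eta/(2\kappa)\le1/c_2$. Then $n\ge c_2M$ and $K\ge N/(4n)$. Put
$$\lambda=\frac{c_3\eta}{4\kappa\ln(4e\kappa/\eta)},\qquad\theta=\min\Big\{\frac\eta4,\ \frac1{2^{m+1}},\ \frac{\alpha\lambda}{8\cdot4^m}\Big\}.$$
We have $n\ge1/c$ and $(2q)^m>\theta n/d\ge\theta/c$. So we can take $c$ small enough that $q\ge2$ and
$$\Big(\frac q{q-1}\Big)^m\le1+\frac\eta4,\qquad M\ge\frac{\eta n}{4\kappa},\qquad3e^{-c_1M}\le\frac\alpha4.$$
The second inequality implies $c_3M/\ln(en/M)\ge\lambda n$.

*Number of evaluations.* Step 1 has at most
$$\Big(\frac nL+1\Big)q^m\le\Big(1+\frac\eta4\Big)n+\theta n\le\Big(1+\frac\eta2\Big)n$$
runs, and Step 2 has $\kappa M\le\eta n/2$ runs. With $K$ replicates the total is at most $N$.

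*The error after Step 1.* Let $\bar\beta$ be the conditional expectation of $\tilde\beta$ given the random order, and let $\delta=(\delta_1,\dots,\delta_n)^T$. Then
$$\tilde\beta=\beta-v+\xi,\qquad\text{where}\quad v=\delta-\bar\beta,\quad\xi=(\delta-\beta)+(\tilde\beta-\bar\beta).$$
We show that $\xi$ is small and that $v$ is sparse. By Lemma 3 and $q^m>2^{-m}\theta n/d$,
$$E\|\xi\|^2\le C_knD^2h^{2k}+\frac{n\sigma^2}{Kq^mh^2}\le\frac{C_k}\theta\,\mathcal E(h). \tag{14}$$

There are at most $nd^{j-1}$ cliques of size $j$. A given set of $j$ variables lies in one block with probability at most $(L/n)^{j-1}\le(\theta/d)^{j-1}$, as is seen by conditioning on the position of one of its members. By Lemma 4, the expected number of nonzero entries of $v$ is at most
$$\sum_{j\ge2}nd^{j-1}\Big(\frac\theta d\Big)^{j-1}2^{mj}=2^mn\sum_{j\ge1}(2^m\theta)^j\le2\cdot4^m\theta n\le\frac{\alpha\lambda n}4.$$
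By Markov's inequality, $v$ has at most $\lambda n$ nonzero entries with probability at least $1-\alpha/4$.

*The correction.* Let $\Phi$ have rows $z_j^T/\sqrt M$. Substituting $u=\tilde\beta+v'$ turns (13) into the minimization of $\|v'\|_1$ subject to $\Phi v'=\Phi v+\zeta$, where
$$\zeta_j=\frac{\big(y(z_j)-z_j^T\beta\big)-z_j^T\xi}{\sqrt M}.$$
The vector $z_j$ is independent of $\xi$, so $E(z_j^T\xi)^2=E\|\xi\|^2$. Lemma 2 applies because $K\ge N/(4n)\ge N/(2\kappa n)$. Together with (14) it gives
$$E\|\zeta\|^2\le\frac{C_k}\theta\,\mathcal E(h). \tag{15}$$

With probability at least $1-\alpha/2$, the vector $v$ has at most $\lambda n$ nonzero entries and $\Phi$ has the sparse recovery property. On this event the minimizer $v'$ satisfies
$$\|\hat\beta^{DoE}-\beta\|=\|v'-v+\xi\|\le C_0\|\zeta\|+\|\xi\|.$$
By (14), (15) and Markov's inequality, the square of the right side is at most $C_k\mathcal E(h)/(\alpha\theta)$ with probability at least $1-\alpha/2$. ■

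The size of $v$ plays no role in this proof. This is why the derivatives of order at most $k$ need not be bounded.

## 4 Lower bounds

### 4.1 The error

The proof of the next theorem follows Assouad's method; see [19].

**Theorem 3** *Let the noise be Gaussian. There is a constant $a>0$, depending only on $k$, such that for all $n,d,N$ and every scheme, possibly randomized and sequential, some $f\in\mathcal F$ satisfies*
$$P\big(\|\hat\beta-\beta\|^2\ge a^2R/5\big)\ge\frac14.$$
*This remains true if the interactions are confined to fixed blocks of at most $d$ variables that are known to the scheme. If the scheme evaluates only on the coordinate axes, the inequality holds for a separable $f$, with $d$ replaced by $n$ in $R$.*

**Proof.** Divide the variables into $\lceil n/d\rceil\le2n/d$ blocks $J$ of size at most $d$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Let $h=h_*$. For $\omega\in\{-1,1\}^n$ put
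$$f_\omega(x)=aDh^{k+1}\sum_J\sin\Big(\frac{\omega_J^Tx_J}h\Big)\,\psi\Big(\frac{\|x_J\|^2}{h^2}\Big).$$

The partial derivatives of $u\mapsto\sin(\omega_J^Tu)$ are bounded by $1$. Those of $u\mapsto\psi(\|u\|^2)$ up to order $k+1$ are bounded by $C_k$, since all coordinates lie in $[-1,1]$ on its support. Only one block contributes to any given partial derivative of $f_\omega$. Hence $f_\omega\in\mathcal F$ for a sufficiently small $a\le1/8$ that depends only on $k$. Moreover, $\nabla f_\omega(0)=aDh^k\omega$.

Let $\omega^i$ be $\omega$ with the $i$-th sign reversed, and let $J$ be the block of $i$. Then $|f_\omega(x)-f_{\omega^i}(x)|$ is at most $2aDh^k|x_i|$, and it is zero if $\|x_J\|\ge h$. So for every $x$,
$$\sum_{i=1}^n\big(f_\omega(x)-f_{\omega^i}(x)\big)^2\le\frac{2n}d\cdot4a^2D^2h^{2k+2}=\frac{8a^2n\sigma^2}N. \tag{16}$$

Let $P_\omega$ be the joint distribution of the random choices of the scheme and its observations under $f_\omega$. Let $x^{(1)},x^{(2)},\dots$ be its evaluation points. By the chain rule for the Kullback-Leibler divergence and (16),
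$$\sum_i\mathrm{KL}(P_\omega,P_{\omega^i})=\frac1{2\sigma^2}E_\omega\sum_j\sum_i\big(f_\omega(x^{(j)})-f_{\omega^i}(x^{(j)})\big)^2\le4a^2n.$$
By the inequalities of Pinsker and Cauchy-Schwarz, the total variation distance between $P_\omega$ and $P_{\omega^i}$, averaged over $i$, is at most $\sqrt2\,a\le1/5$.

Now draw $\omega$ uniformly. Let $Q$ be the fraction of indices $i$ for which the sign of $\hat\beta_i$ differs from $\omega_i$, counting zero as positive. Pairing $\omega$ with $\omega^i$ gives $EQ\ge\frac12(1-\frac15)=\frac25$. Since $Q\le1$, we get $P(Q\ge1/5)\ge1/4$, and this inequality must then hold for some fixed $\omega$. Finally,
$$\|\hat\beta-\beta\|^2\ge Qna^2D^2h^{2k}=Qa^2R.$$

For the last statement, use blocks of size one and $h^{2k+2}=n\sigma^2/(ND^2)$. At a point on a coordinate axis only one term on the left of (16) can be nonzero, so the sum is again at most $8a^2n\sigma^2/N$. The rest of the proof is unchanged. ■

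### 4.2 The number of evaluations

We say that a design *determines the gradient* on a linear space $\mathcal P$ of polynomials if every $p\in\mathcal P$ that vanishes at the design points has $\nabla p(0)=0$. For $k=2$, the following elementary lemma is the counterpart of the bound of Webb [21] and Margolin [17] for resolution IV designs.

**Lemma 5** *A design that determines the gradient on all polynomials of degree at most $k$ in $n$ variables has at least $kn$ points.*

**Proof.** Suppose that there are fewer points. As long as the remaining points span $\mathbb R^n$, remove $n$ linearly independent ones, and choose a linear form $\ell_j$ that equals $1$ on them. This happens at most $k-1$ times. The points that are left lie in the kernel of a nonzero linear form $\ell_0$. The polynomial $\ell_0\prod_{j\ge1}(1-\ell_j)$ has degree at most $k$, vanishes on the design, and has a nonzero gradient at the origin. ■

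We say that a scheme *fails* if $\sup_{f\in\mathcal F}P(\|\hat\beta-\beta\|>T)=1$ for every $T>0$.

**Lemma 6** *Let $\mathcal P\subseteq\mathcal F$ be a linear space of polynomials of degree at most $k$. For a nonadaptive scheme, let $\pi$ be the probability that its design does not determine the gradient on $\mathcal P$. If $\pi>0$, the worst-case mean squared error is infinite. If $\pi=1$, the scheme fails.*

**Proof.** Fix an inner product on $\mathcal P$. Take $f=tp$, where $t>0$ and $p$ is a standard Gaussian element of $\mathcal P$. Given the design $X$, let $p_0$ be the orthogonal projection of $p$ on the subspace of polynomials that vanish on $X$. Conditionally on $X$, the polynomial $p_0$ is independent of the pair $(p-p_0,\hat\beta)$.

Let $s(X)$ be the largest conditional standard deviation of a coordinate of $\nabla p_0(0)$. It is positive with probability $\pi$. The error $\hat\beta-\beta$ is the sum of the Gaussian vector $-t\nabla p_0(0)$ and a conditionally independent vector. Hence, averaging over $p$ as well,
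$$E\|\hat\beta-\beta\|^2\ge t^2E\,s(X)^2,\qquad P(\|\hat\beta-\beta\|\le T)\le E\min\Big\{1,\frac T{t\,s(X)}\Big\}.$$
Letting $t\to\infty$ proves both statements. ■

**Theorem 4** *Let $k\ge2$, and consider a nonadaptive scheme.*

*(a) If $N<n+(k-1)d$, the scheme fails.*

*(b) If $d\ge k$ and*
$$N\Big(1+\frac{k^2(k-1)}{d-k+1}\Big)<kn, \tag{17}$$
*then its worst-case mean squared error on $\mathcal F$ is infinite. If in addition its design is deterministic, the scheme fails.*

**Proof.** We call the vector of values of a polynomial at the design points its *column*.

(a) Let $\mathcal P$ be spanned by all linear functions and all polynomials of degree at most $k$ in $x_1,\dots,x_d$. Then $\mathcal P\subseteq\mathcal F$. Suppose that a design with at most $N$ points determines the gradient on $\mathcal P$. Let $W$ be the span of the columns of the monomials in $x_1,\dots,x_d$ of degrees $0,2,\dots,k$. The columns of $x_1,\dots,x_n$ are linearly independent modulo $W$, so $N\ge n+\dim W$.

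The matrix formed by the columns of all monomials of degree at most $k$ in $x_1,\dots,x_d$ has rank $d+\dim W$. Choose that many design points whose rows span its row space. These points still determine the gradient on the polynomials of degree at most $k$ in $x_1,\dots,x_d$. Lemma 5 gives $d+\dim W\ge kd$, and hence $N\ge n+(k-1)d$. For smaller $N$, Lemma 6 applies with $\pi=1$.

(b) Call a monomial of degree at most $k$ *mixed* if it contains at least two different variables. Call a set of mixed monomials *admissible* if each variable occurs in it together with at most $d-1$ other variables, which we call its neighbors. For an admissible set $\mathcal M$, let $\mathcal P_{\mathcal M}\subseteq\mathcal F$ be the span of $\mathcal M$ and all unmixed monomials of degree at most $k$.

Fix a design, and choose $\mathcal M$ maximal among the admissible sets with linearly independent columns. Then $|\mathcal M|\le N$, so the numbers of neighbors add up to at most $k(k-1)N$. Let $U$ be the set of variables with at most $d-k$ neighbors. By (17),
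$$k|U|\ge kn-\frac{k^2(k-1)N}{d-k+1}>N.$$
By Lemma 5 there is a polynomial $p$ of degree at most $k$ in the variables of $U$ that vanishes on the design and has $\nabla p(0)\ne0$.

Adding any one mixed monomial of $p$ to $\mathcal M$ keeps the set admissible. By maximality, its column is a linear combination of the columns of $\mathcal M$. Replace each mixed monomial of $p$ by the corresponding combination. This changes neither the column of $p$ nor $\nabla p(0)$, and the result lies in $\mathcal P_{\mathcal M}$. So the design does not determine the gradient on $\mathcal P_{\mathcal M}$.

There are finitely many admissible sets. Hence for one of them Lemma 6 applies with $\pi>0$, and with $\pi=1$ if the design is deterministic. ■

## 5 Comparison of the schemes

Table 1 lists the bounds on $\mathcal F$, with constant factors omitted. The first row is the central formula with $\kappa$ points, replicated along each coordinate axis. Its entries follow directly from Taylor's formula.

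| Scheme | Budget | Deterministic error | Stochastic error | Total error at best step size | Guarantee |
|---|---|---|---|---|---|
| Replicated central differences | $N\ge\kappa n$ | $nD^2h^{2k}$ | $\dfrac{n^2\sigma^2}{Nh^2}$ | $(n/d)^{k/(k+1)}R$ | mean square |
| Rotated central differences | $N\ge\kappa n$ | $nD^2h^{2k}$ | $\dfrac{nd\sigma^2}{Nh^2}$ | $R$ | mean square |
| Corrected product design, $d\le cn$ | $N\ge(1+\eta)n$ | $nD^2h^{2k}$ | $\dfrac{nd\sigma^2}{Nh^2}$ | $R$ | probability $1-\alpha$ |

*Table 1: Numbers of evaluations and orders of the squared errors.*

For Gaussian noise, Theorem 3 shows that the first row cannot be improved by any scheme that stays on the axes. It also shows that the other two rows cannot be improved by any scheme at all, where we take $\alpha<1/4$ in the last row. Varying variables simultaneously is therefore worth a factor of order $n/d$ in the number of evaluations. For $d=n$ the gain disappears, and coordinate differences are optimal on $\mathcal F$ up to a constant.

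Theorem 2 can also be read as a budget. If $d\le cn$, a root mean square error of $\epsilon$ over the $n$ coordinates is reached with probability $1-\alpha$ when
$$N\ge\max\big\{(1+\eta)n,\ C'd\,\sigma^2D^{2/k}\epsilon^{-2-2/k}\big\},$$
where $C'$ depends only on $k,\eta,\alpha$. The first term is almost the cost of one forward difference gradient, and the second does not depend on $n$.

Theorem 4 explains the form of Theorem 2 for $k\ge2$. By part (a), a nonadaptive scheme with $(1+\eta)n$ evaluations requires $d\le\eta n/(k-1)$. Now let $d\to\infty$ with $d/n\to0$, and let the budget lie between $(1+\eta)n$ and $(k-\eta)n$. By part (b), every deterministic design eventually fails, and every nonadaptive scheme has infinite worst-case mean squared error. Yet the random design of Section 3 attains the optimal order with probability $1-\alpha$. The mean squared error criterion of [7], taken in the worst case, therefore does not reveal what is possible in this range. For even $k$, part (b) also shows that the budget $kn$ in Theorem 1 is asymptotically the smallest possible for nonadaptive schemes as $d\to\infty$.

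## 6 Conclusions

For functions with bounded partial derivatives of order $k+1$, in which each variable interacts with fewer than $d$ others, the optimal squared error under Gaussian noise has the order $R$ in (3) once $N\ge\kappa n$. Not knowing the interactions costs only a constant factor in the worst case. If $d/n$ is small, the same order is reached with any fixed confidence from $(1+\eta)n$ evaluations. For such functions one can thus combine a run size close to that of a Plackett-Burman design with any fixed order of accuracy.

We have not optimized the constants, and Theorem 2 requires $n/d$ to be large, especially for large $k$ or small $\eta$. The best step size requires values for $d$, $D$ and $\sigma$. We assume independent errors for replicates, which excludes purely numerical noise. Finally, Theorem 4 is proved only for nonadaptive schemes. It remains open whether a sequential scheme can have finite worst-case mean squared error with $(1+\eta)n$ evaluations when $d$ is large and $d/n$ is small.

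## Appendix: The product design of order four

For $k=4$ we have $m=3$ and $\gamma=4/(2-2^{1/3})\approx5.41$. Table 2 gives the level of a variable in (11) and its weight in (12), as functions of its three signs.

| $(s_2,s_3)$ | Level $\varphi(s)$ | Weight $s_1s_2s_3$ |
|---|---|---|
| $(1,1)$ or $(-1,-1)$ | $\gamma s_1$ | $s_1$ |
| $(1,-1)$ | $2^{1/3}\gamma s_1$ | $-s_1$ |
| $(-1,1)$ | $0$ | $-s_1$ |

*Table 2: Levels and weights for $k=4$.*

For a separable function one block suffices and no correction is needed. Table 3 compares the run size with that of fourth order central differences.

| $q$ | Variables | Product design | Central differences |
|---|---|---|---|
| 4 | 27 | 64 | 108 |
| 8 | 343 | 512 | 1372 |
| 16 | 3375 | 4096 | 13500 |
| 32 | 29791 | 32768 | 119164 |

*Table 3: Numbers of evaluations for a fourth order gradient of a separable function.*
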